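# Replica bounds for diluted spin systems from a comparison of annealed moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Franz and Leone that the replica symmetric and one-step replica symmetry broken free energies are lower bounds to the free energy of diluted spin systems on Poissonian random hypergraphs. The proof covers the $p$-spin model with even $p$ and symmetric integrable couplings, and random K-SAT for every $K\ge2$. It holds at every size and positive temperature, and therefore also bounds the ground state energy. We compare the annealed moments of a single clause with those of a single cavity field, and observe that the comparison survives products, averages and fractional powers. No interpolating free energy, Gibbs measure or Poisson–Dirichlet process is needed.

## I. Introduction

The cavity method [1] describes a diluted spin glass through a variational free energy, which depends on a trial distribution of local fields. Following Guerra's work on the Sherrington–Kirkpatrick model [2], Franz and Leone [3] proved that its replica symmetric (RS) and one-step replica symmetry broken (1RSB) versions are lower bounds to the true free energy, for the $p$-spin model and K-SAT with clauses of even length. Their theorem is one half of the Mézard–Parisi formula, whose other half was obtained in 2026 [4, 5].

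The standard proof, and the simplest we know of, is that of Panchenko and Talagrand [6]. One differentiates an interpolating free energy with respect to its Poisson intensities, writes the derivative in terms of Gibbs averages, and expands these in replicas. To break replica symmetry, one repeats the argument for a weighted family of states, as in [7]. The invariance property of Poisson–Dirichlet weights, or of Ruelle cascades for several steps, then identifies the result. Talagrand observed that K-SAT can be treated for odd $K$ as well [8]. Discrete interpolations were developed in [9–11], and a direct zero temperature version for K-SAT appears in [12].

The aim of this paper is to derive the bounds without following the free energy along a path. We order random Boltzmann weights by the mixed moments of *one minus the weight*. For a single clause these moments are finite sums, which can be compared by inspection. The replica free energies are built from single clauses by multiplying, averaging, taking a power $m\le1$ and taking a logarithm. Each of these four operations respects the comparison, because of a one-line identity. In particular the Parisi parameter $m$ enters only after the two systems have been compared.

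Several ingredients come from earlier work. The convexity inequality in Eq. (8) and the sign of the binomial coefficients in Eq. (6) were used in [3]. The product form (2) of a clause is from [6], and the auxiliary state label is from [6, 7]. Changing independent factors one at a time is Lindeberg's device, and is what remains here of the interpolations of [9–11]. Our two systems are the diluted analogues of those in the Gaussian comparison of [7, 13]; see also [14]. A related stochastic order, defined by Laplace transforms, was applied to directed polymers in [15]. What we add is the use of a moment order on Boltzmann weights, whose closure properties replace both the computation with Gibbs measures and the Poisson–Dirichlet construction.

Section II fixes the notations. Section III contains the statement and the whole proof, first for the RS and then for the 1RSB bound. Section IV gives the conclusions. The appendices translate the result into the variables of [3], and apply the same argument to further steps of symmetry breaking and to the thermodynamic limit.

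## II. Notations

We consider $N$ Ising spins $\mathbf S=(S_1,\dots,S_N)$ with Hamiltonian

$$
\mathcal H(\mathbf S)=\sum_{\mu=1}^M H_{J^\mu}(S_{i_1^\mu},\dots,S_{i_p^\mu}). \tag{1}
$$

Here $p\ge2$, the number $M$ is Poissonian with mean $\alpha N$, the indices are uniform in $\{1,\dots,N\}$, and the $J^\mu$ are identically distributed. All these variables are independent. We treat two models.

* **The $p$-spin model, with $p$ even.** Here $H_J=JS_1\cdots S_p$, with $J$ symmetric and $E|J|<\infty$. This includes the Viana–Bray model ($p=2$) and XOR-SAT with even $p$ ($J=\pm1$).
* **K-SAT, with any $K=p\ge2$.** Here $H_J=\prod_{l=1}^p(1+J_lS_l)/2$, with independent symmetric signs $J_l$.

At inverse temperature $0<\beta<\infty$, we put $Z=\sum_{\mathbf S}e^{-\beta\mathcal H(\mathbf S)}$ and $F_N=-(\beta N)^{-1}E\log Z$.

In both models the Boltzmann factor $e^{-\beta H_J}$ is the restriction to $\{\pm1\}^p$ of the function

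$$
\psi(s_1,\dots,s_p)=a\,\bigl[1-b\,f_1(s_1)\cdots f_p(s_p)\bigr],\qquad s_l\in[-1,1], \tag{2}
$$

with the following coefficients.

| | $a$ | $b$ | $f_l(s)$ |
|---|---|---|---|
| $p$-spin | $\cosh\beta J$ | $\tanh\beta J$ | $s$ |
| K-SAT | $1$ | $1-e^{-\beta}$ | $(1+J_ls)/2$ |

Thus $|b|<1$ and $Eb^n\ge0$ for all $n$. The $f_l$ are i.i.d., independent of $b$, and satisfy $|f_l|\le1$. Either $p$ is even or $f_l\ge0$. Moreover $|\log\psi|$ and $|\log a|$ are at most $\beta|J|$ in the first model and $\beta$ in the second, so the logarithms of all the partition functions below are integrable.

The variational parameters are a number $m\in(0,1]$ and a probability law $\mathcal G$ on the probability distributions on $\mathbb R$. A *trial magnetization* is obtained by drawing $G$ from $\mathcal G$, drawing a field $g$ from $G$, and setting $\tau=\tanh\beta g$. Different trial magnetizations use independent pairs $(G,g)$. We need three averages:

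* $E_2$, over the fields $g$, with everything else fixed;
* $E_1$, over all the other variables, including the distributions $G$;
* $E$, over all the randomness.

Finally, the partition functions of one site and of one clause are

$$
Z_{\rm site}=\sum_{S=\pm1}\prod_{k=1}^{d}\psi_k(S,\tau_{k2},\dots,\tau_{kp}),\qquad
Z_{\rm cl}=\psi(\tau_1,\dots,\tau_p). \tag{3}
$$

Here $d$ is Poissonian with mean $\alpha p$, the $\psi_k$ are copies of $\psi$, and the $\tau$'s are trial magnetizations, all independent.

## III. The general strategy

We prove the following statement.

**Theorem.** *For the two models of Section II, for every $N\ge1$, $\alpha>0$ and $0<\beta<\infty$, and for every $\mathcal G$ and $m\in(0,1]$,*

$$
F_N\ \ge\ F_{\rm var}[\mathcal G,m]:=-\frac1{\beta m}\Bigl[E_1\log E_2Z_{\rm site}^m-\alpha(p-1)\,E_1\log E_2Z_{\rm cl}^m\Bigr]. \tag{4}
$$

This is the 1RSB bound. When $\mathcal G$ is carried by point masses, $E_2$ and $m$ drop out and (4) is the RS bound. As in [6], there is no finite size correction, and the trial distributions need not be symmetric.

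**An order on weights.** A *weight* on a countable set $X$ is a random function from $X$ to $(0,1]$. For two weights, write $V\preceq W$ if

$$
E\prod_{\nu=1}^n\bigl(1-V(x_\nu)\bigr)\ \ge\ E\prod_{\nu=1}^n\bigl(1-W(x_\nu)\bigr) \tag{5}
$$

for all $n$ and all $x_1,\dots,x_n\in X$, with repetitions allowed. This relation is transitive and depends only on the laws of $V$ and $W$. It obeys four rules.

1. *Products.* If $V_k\preceq W_k$ for $k=1,\dots,D$, and each of the two families is independent, then $\prod_kV_k\preceq\prod_kW_k$.
2. *Averages.* If $V\preceq W$ on $X\times Y$, then their averages over a finite subset of $Y$ are in the same order on $X$.
3. *Powers.* If $V\preceq W$ and $0<m\le1$, then $V^m\preceq W^m$.
4. *Logarithm.* If $V\preceq W$, then $E\log V(x)\le E\log W(x)$ for every $x$.

To prove them, note that by monotone convergence (5) extends from monomials in the variables $1-V(x)$ to power series with nonnegative coefficients. A product of such series is again such a series. Now use

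$$
\begin{aligned}
1-UV&=(1-U)+U(1-V),\\
1-\operatorname{Av}V&=\operatorname{Av}(1-V),\\
1-V^m&=\sum_{n\ge1}\frac{m\prod_{j=1}^{n-1}(j-m)}{n!}\,(1-V)^n,\\
-\log V&=\sum_{n\ge1}\frac1n\,(1-V)^n .
\end{aligned} \tag{6}
$$

The last three lines give rules 2, 3 and 4. The first line shows that $V\preceq W$ implies $UV\preceq UW$ for a nonrandom weight $U$. By conditioning, the same holds for any weight $U$ independent of $V$ and $W$. Rule 1 follows by taking the two families independent of each other and changing one factor at a time.

**One clause.** Let $\Gamma$ be a countable set of labels, and fix any law for a random function $\tau:\Gamma\to[-1,1]$. Take a clause $\psi$, uniform indices $i_1,\dots,i_p$, and copies $\tau_1,\dots,\tau_p$ of $\tau$, all independent. On $\{\pm1\}^N\times\Gamma$ define the weights

$$
w^{(j)}(\mathbf S,\gamma)=\frac1{2a}\,\psi\bigl(S_{i_1},\dots,S_{i_j},\tau_{j+1}(\gamma),\dots,\tau_p(\gamma)\bigr).
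$$

Thus $w^{(p)}$ is a clause of the model, $w^{(1)}$ is a cavity field acting on one spin, and $w^{(0)}$ does not involve the spins.

By (2), $1-w^{(j)}=\frac12(1+bf_1\cdots f_p)$. Multiply this expression over $n$ points $(\mathbf S^\nu,\gamma_\nu)$ and expand. Since the triples $(f_l,i_l,\tau_l)$ are i.i.d. and independent of $b$,

$$
E\prod_{\nu=1}^n\bigl(1-w^{(j)}(\mathbf S^\nu,\gamma_\nu)\bigr)=2^{-n}\sum_{A\subseteq\{1,\dots,n\}}E\bigl(b^{|A|}\bigr)\,q_A^{\,j}\,y_A^{\,p-j}, \tag{7}
$$

where

$$
q_A=E\prod_{\nu\in A}f_1(S^\nu_{i_1}),\qquad y_A=E\prod_{\nu\in A}f_1(\tau_1(\gamma_\nu)).
$$

Either $p$ is even or $q_A,y_A\ge0$, so the convexity of $x^p$ gives

$$
\tfrac1p\,q_A^p+\tfrac{p-1}p\,y_A^p\ \ge\ q_A\,y_A^{p-1}. \tag{8}
$$

Using an independent coin, let $v=w^{(p)}$ with probability $1/p$, and $v=w^{(0)}$ otherwise. Since $Eb^{|A|}\ge0$, Eqs. (7) and (8) show that

$$
v\preceq w^{(1)}. \tag{9}
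$$

**The whole system.** Take $D$ independent copies of this construction, with $D$ an independent Poissonian variable of mean $\alpha pN$. Multiply the relations (9), using rule 1 conditionally on $D$, and average over $\mathbf S$, using rule 2.

On the left, the copies of type $w^{(p)}$ are Poissonian in number, with mean $\alpha N$. They form a sample of the model (1). The other copies do not depend on $\mathbf S$, and form a set $I$ of mean size $\alpha(p-1)N$.

On the right, each factor involves a single spin, so the sum over $\mathbf S$ factorizes over the sites. Each site receives a Poissonian number of factors, with mean $\alpha p$.

With $C=2^N\prod_{k\le D}2a_k$, we have obtained the following relation between weights on $\Gamma$:

$$
\boxed{\ \frac ZC\,\prod_{k\in I}Z_{{\rm cl},k}(\gamma)\ \preceq\ \frac1C\,\prod_{i=1}^NZ_{{\rm site},i}(\gamma)\ } \tag{10}
$$

The factors are given by (3), evaluated at the magnetizations $\tau_{kl}(\gamma)$. On each side, different factors use different functions $\tau_{kl}$, while $Z$ and $C$ use none. It remains to choose $\Gamma$ and the law of $\tau$.

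### A. The RS bound

Let $\Gamma$ be a single point, and let $\tau=\tanh\beta g$, where $g$ has any given distribution. Apply rule 4 to (10). The term $E\log C$ cancels, and division by $N$ gives the RS bound

$$
-\beta F_N+\alpha(p-1)\,E\log Z_{\rm cl}\ \le\ E\log Z_{\rm site}. \tag{11}
$$

### B. The 1RSB bound

Let $\Gamma=\{1,2,\dots\}$. To generate $\tau$, draw $G$ from $\mathcal G$, draw $g(1),g(2),\dots$ independently from $G$, and put $\tau(\gamma)=\tanh\beta g(\gamma)$.

Raise (10) to the power $m$ by rule 3, and average over $\gamma=1,\dots,L$ by rule 2. Given all the variables other than the fields $g$, the terms of each average are i.i.d. By the law of large numbers, the two averages converge almost surely to the corresponding $E_2$ averages as $L\to\infty$. The inequalities (5) pass to the limit by bounded convergence. Since different factors contain independent fields, $E_2$ factorizes, and

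$$
\frac{Z^m}{C^m}\prod_{k\in I}E_2Z_{{\rm cl},k}^m\ \preceq\ \frac1{C^m}\prod_{i=1}^NE_2Z_{{\rm site},i}^m .
$$

Rule 4 now gives

$$
m\,E\log Z+\alpha(p-1)N\,E_1\log E_2Z_{\rm cl}^m\ \le\ N\,E_1\log E_2Z_{\rm site}^m ,
$$

which is (4). This completes the proof of the theorem. ∎

**Zero temperature.** Since $Z\ge e^{-\beta\min\mathcal H}$, we have

$$
\frac1N\,E\min_{\mathbf S}\mathcal H\ \ge\ F_N\ \ge\ F_{\rm var}[\mathcal G,m].
$$

The left side does not depend on $\beta$, $\mathcal G$ or $m$. Every zero temperature limit of $F_{\rm var}$ is therefore a lower bound to the ground state energy, however $\mathcal G$ and $m$ vary with $\beta$.

For K-SAT this also bounds the satisfiability threshold. Adding or changing one clause changes $\min\mathcal H$ by at most 1. Given $M$, its variance is thus at most $M$ by the Efron–Stein inequality, and its mean is a 1-Lipschitz function of $M$. Hence $\operatorname{Var}(\min\mathcal H)\le2\alpha N$. If $F_{\rm var}>0$ for some $\beta,\mathcal G,m$, Chebyshev's inequality shows that the formula is satisfiable with probability at most $2\alpha/(NF_{\rm var}^2)$. Any such $\alpha$ is an upper bound to the threshold.

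## IV. Summary and conclusions

The RS and 1RSB bounds both follow from the single relation (10), which does not contain $m$. That relation is a product of copies of the one-clause inequality (9), and the only moments we had to compute are the finite sums (7). Beyond the identities (6), the proof of the theorem uses only Poisson thinning, the law of large numbers and the elementary convergence theorems.

The parity of $p$ enters only in (8). For the $p$-spin model with odd $p$, the numbers $q_A$ can be negative and (8) can fail. That case is outside the theorem of [3], and we make no claim about it.

## Appendix A: The bounds in terms of cavity fields

We check that (4) and (11) are the expressions of [3]. Since $\psi$ is positive and affine in its first argument, we can define $B$ and $u$ by

$$
\psi(S,\tau_2,\dots,\tau_p)=B\,(1+S\tanh\beta u)=\frac{B}{\cosh\beta u}\,e^{\beta uS},\qquad S=\pm1 .
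$$

For the $p$-spin model,

$$
B=\cosh\beta J,\qquad \tanh\beta u=-\tanh(\beta J)\,\tau_2\cdots\tau_p ,
$$

where the minus sign is immaterial by the symmetry of $J$. For K-SAT,

$$
B=1+\frac{e^{-\beta}-1}2\prod_{l=2}^p\frac{1+J_l\tau_l}2,\qquad \tanh\beta u=J_1\,\frac{B-1}B .
$$

With $h=u_1+\dots+u_d$, we have

$$
Z_{\rm site}=2\cosh(\beta h)\prod_{k=1}^d\frac{B_k}{\cosh\beta u_k}.
$$

The RS bound (11) therefore reads

$$
\beta F_N\ge-E\log(2\cosh\beta h)-\alpha p\,E\log\frac B{\cosh\beta u}+\alpha(p-1)\,E\log Z_{\rm cl}.
$$

In the 1RSB case, the distribution $P(h)$ of [3] is the law of $h$ under $E_2$, reweighted by $Z_{\rm site}^m$. Consequently

$$
\bigl\langle(2\cosh\beta h)^{-m}\bigr\rangle_{h\sim P}=\frac{\prod_{k=1}^dE_2(B_k/\cosh\beta u_k)^m}{E_2Z_{\rm site}^m},
$$

and

$$
m\beta F_{\rm var}=E_1\log\bigl\langle(2\cosh\beta h)^{-m}\bigr\rangle_{h\sim P}-\alpha p\,E_1\log E_2\Bigl(\frac B{\cosh\beta u}\Bigr)^m+\alpha(p-1)\,E_1\log E_2Z_{\rm cl}^m .
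$$

Substituting the two values of $B$ gives the four variational free energies of [3], up to a misprint in normalization. In the preprint, the RS formula for K-SAT and the two 1RSB formulae have extra factors 2 in front of $\cosh\beta u$ and, where it appears, $\cosh\beta J$. These must be omitted, as one sees from the limit $\beta\to0$, in which $\beta F_N\to-\log2$.

## Appendix B: More steps of replica symmetry breaking

For the same two models, iterating Section III B gives the $r$-step bound of [6]. Fix $0<m_1\le\dots\le m_r\le1$ and a measurable function $\phi:[0,1]^{r+1}\to[-1,1]$. Each trial magnetization is now $\phi(\omega_0,\dots,\omega_r)$, with its own independent uniform variables $\omega_j$. Let $E^{(j)}$ integrate all the variables of level $j$. For a positive random variable $Y$, define

$$
Y_r=Y,\qquad Y_{j-1}=\bigl(E^{(j)}Y_j^{m_j}\bigr)^{1/m_j},\qquad T(Y)=Y_0 .
$$

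Then

$$
-\beta F_N\le E\log T(Z_{\rm site})-\alpha(p-1)\,E\log T(Z_{\rm cl}). \tag{12}
$$

To prove this, take $\Gamma=\mathbb N^r$ and $\tau(\gamma)=\phi(\omega_\emptyset,\omega_{\gamma_1},\dots,\omega_{\gamma_1\dots\gamma_r})$, with independent uniform variables on the vertices of the tree. Call $V$ and $W$ the two sides of (10). Rule 3 gives $V_r^{m_r}\preceq W_r^{m_r}$.

Suppose that $V_j^{m_j}\preceq W_j^{m_j}$ as weights on $\mathbb N^j$. Averaging over $\gamma_j\le L$ and letting $L\to\infty$ gives $V_{j-1}^{m_j}\preceq W_{j-1}^{m_j}$. If $j>1$, rule 3 with exponent $m_{j-1}/m_j$ continues the induction. If $j=1$, rule 4 gives $E\log T(V)\le E\log T(W)$.

Finally, $T$ leaves $Z$ and $1/C$ unchanged, and it is multiplicative on factors that use disjoint sets of variables $\omega$. This proves (12).

## Appendix C: The thermodynamic limit

The existence of the limit, sketched in [3] after the method of [16], follows from the same rules for both of our models. Split the sites into two blocks of sizes $N_1=\lambda N$ and $N_2=(1-\lambda)N$. Define $w'$ like $w^{(p)}$, but draw all its indices from the first block with probability $\lambda$, and from the second block otherwise.

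Let $q_A'$ and $q_A''$ be the analogues of $q_A$ for the two blocks, so that $q_A=\lambda q_A'+(1-\lambda)q_A''$. The moments of $1-w'$ are given by (7) with $j=p$, after replacing $q_A^p$ by

$$
\lambda(q_A')^p+(1-\lambda)(q_A'')^p\ \ge\ q_A^p .
$$

Hence $w'\preceq w^{(p)}$. Take a Poissonian number of copies, with mean $\alpha N$, and apply rules 1, 2 and 4. This gives

$$
NF_N\le N_1F_{N_1}+N_2F_{N_2}.
$$

By (4) the sequence $F_N$ is bounded below, so it converges by Fekete's lemma.
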